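# Which Networks Guarantee a Unique Correlated Equilibrium in Public Goods Games with Strictly Convex Costs?

Claude

*Autonomous unpublished manuscript*

## Abstract

Contributors to a digital public good often act on private recommendations from a platform. Their behavior is then described by a correlated equilibrium (CE), and uniqueness of the Nash equilibrium (NE) no longer determines the outcome. We study this issue in the networked public goods game of Cheng, Deng and Ma, with heterogeneous concave benefits, strictly convex costs, and a weighted, directed, signed network $W$.

We characterize the networks on which every such game has a unique CE. Each strongly connected component must either have spectral radius at most one in $|W-I|$, or consist of two players whose effects on each other have opposite signs. On an undirected graph, the largest eigenvalue therefore takes the role that the lowest eigenvalue has for NE. For coarse correlated equilibria, the same guarantee holds exactly on acyclic networks.

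We give two applications. On a nonnegative, strongly connected network that guarantees a unique NE but fails our condition, some game has a CE that raises every player's expected effort and utility. On a symmetric network, we determine the cost curvature needed for a unique CE up to absolute multiplicative and additive constants.

## 1 Introduction

Open-source libraries, shared datasets and online encyclopedias are maintained by people who benefit from each other's work. These people differ in what they value, and extra effort becomes more costly as they do more. Cheng, Deng and Ma [7] model this by giving player $i$ the utility $f_i((Wx)_i)-c_i(x_i)$, where $x$ is the effort profile, $W$ is the network, $f_i$ is concave and $c_i$ is convex. They give several conditions under which the NE is unique.

A unique NE predicts behavior when players choose independently. Platforms, however, send private reminders and task suggestions, and these messages can be correlated. A lottery over recommendations that everyone is willing to follow is a correlated equilibrium [3]. This leads to our question:

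> *On which networks is it impossible, whatever the players' benefits and costs, for recommendations to move play away from the Nash equilibrium?*

One might expect a network that guarantees a unique NE to guarantee a unique CE as well. This already fails in the classical setting of three players and one pure public good (Example 1).

### 1.1 Results and Techniques

Throughout, benefits are concave, costs are strictly convex, and both may differ across players. Write $B=|W-I|$, with absolute values taken entrywise, and write $\rho$ for the spectral radius.

| Every game on $W$ has a unique | if and only if |
|---|---|
| NE (Proposition 3.1) | all principal minors of $W$ are nonnegative |
| CE (Theorem 3.2) | each strongly connected component $C$ has $\rho(B_C)\le1$ or is a pair $\{i,j\}$ with $w_{ij}w_{ji}<0$ |
| coarse CE (Theorem 3.7) | the network has no directed cycle |

The first row is a variant of known results and serves as a benchmark. The second is our main theorem. When its condition fails on a symmetric network, there is an extra CE in a game where all costs are the same quadratic function and all benefits but one are the same quadratic function (Theorem 3.5).

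Section 4 gives two applications.

- Suppose $W$ is nonnegative and strongly connected, and guarantees a unique NE. Then some game on $W$ has a CE that strictly raises everyone's expected effort and utility if and only if $\rho(B)>1$.
- Suppose $W$ is symmetric and $|f_i''|\le1$. The threshold cost curvature that guarantees a unique CE lies between $(\|W\|-5)/12$ and $\|W\|$. For a pure public good with $n$ players it lies between $(n-5)/12$ and $n/8$, whereas any positive curvature makes the NE unique.

The main difficulty is to construct a CE as soon as the spectral radius exceeds one. A player accepts an unusual recommendation if she thinks it likely that her neighbors received offsetting ones. Those neighbors need still likelier explanations for their own recommendations, and under a common prior this escalation cannot continue forever.

We stop it with one player who is very sensitive to a shortfall of the public good. She accepts a high recommendation on the strength of an unlikely event, but needs a very likely event to accept a low one. We therefore use only closed walks in the network that ask her for high effort more often than for low effort. A reflection argument shows that these walks retain the full growth rate $\rho$, unless the component is a single cycle with negative feedback. Such cycles are treated separately.

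### 1.2 Related Works

***Networked Public Goods Games.*** Bergstrom, Blume and Varian [4] studied voluntary provision of a pure public good, and Bramoullé and Kranton [5] placed the problem on a network. Uniqueness of NE has been tied to the lowest eigenvalue [2, 6] and to principal minors [15, 17]. Cheng, Deng and Ma [7] prove uniqueness under curvature conditions when $W$ is close to the identity, to the all-ones matrix, or to a positive definite matrix. They also treat triangular networks. Ghosh [9] gives sharp spectral conditions for the convergence of continuous best-response dynamics, which is a different property from ours.

***Uniqueness of Correlated Equilibrium.*** The CE is known to be unique in linear Cournot oligopoly [11] and in games with a smooth, strictly concave potential [16]. Closest to our work, Ui [22] showed that Rosen's diagonal strict concavity [18] suffices. Contracting best responses also suffice, through dominance solvability [12], so the case $\rho(B)<1$ of our theorem is essentially classical. These are all sufficient conditions. There are also exact criteria for a single given game [1, 21]. We know of no earlier characterization of the networks that guarantee uniqueness.

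***Correlation and Welfare.*** Coarse correlation [14] can improve on the NE in quadratic public goods games where CE cannot [13]. Exogenous uncertainty about the contributions of others can raise or lower effort, depending on third derivatives of utility [20]. In Theorem 4.1 the uncertainty arises in equilibrium. Our use of geometrically changing probabilities along a chain of beliefs comes from the electronic mail game [19] and its developments [10].

## 2 Models

We use the model of [7]. Player $i\in[n]$ chooses an effort $x_i$ from a compact interval $X_i$, and $X=\prod_iX_i$. The network is a real matrix $W$ with $w_{ii}=1$. Player $i$ has gain $k_i=(Wx)_i$ and utility
$$u_i(x)=f_i(k_i)-c_i(x_i).$$
Both functions are twice differentiable, with $f_i'>0$, $f_i''\le0$ and $c_i'>0$. We require $c_i$ to be *strictly* convex, since otherwise even an isolated player can have many optimal efforts. A *game on $W$* is any such choice of $(f_i,c_i,X_i)_{i\in[n]}$. Every game has a pure NE [7, 18].

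**Definition 2.1 (Correlated equilibria).** A probability measure $\mu$ on $X$ is a *CE* if
$$\mathbb E_\mu\, u_i(\phi(x_i),x_{-i})\le \mathbb E_\mu\, u_i(x)$$
for every $i$ and every measurable $\phi:X_i\to X_i$. It is a *coarse CE* if this holds for all constant $\phi$.

The point mass at an NE is a CE, and every CE is a coarse CE.

**Definition 2.2 (Components).** Draw an arc $i\to j$ when $i\ne j$ and $w_{ij}\ne0$. A *component* $C$ is a strongly connected component of this digraph, and $B_C$ is the corresponding principal submatrix of $B=|W-I|$. An *antagonistic pair* is a component $\{i,j\}$ with $w_{ij}w_{ji}<0$.

We write $e_i$ for the unit vectors and $\|\cdot\|$ for the Euclidean and spectral norms. Our constructions use games of the following form.

**Definition 2.3 (Centered game).** Let $g_i,h_i:\mathbb R\to\mathbb R$ be $C^1$, with $g_i'\ge0$, $h_i'>0$ and $g_i(0)=h_i(0)=0$. The *centered game* of $(g,h)$ has
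$$X_i=[-R,R],\qquad f_i(k)=Ak-\int_0^kg_i,\qquad c_i(x)=Ax+\int_0^xh_i .$$
Here $R$ is large enough that the profiles we use are interior, and $A$ is large enough that $f_i',c_i'>0$ on their domains.

In a centered game,
$$u_i(x)=A\sum_{j\ne i}w_{ij}x_j-\int_0^{k_i}g_i-\int_0^{x_i}h_i, \tag{1}$$
so the equilibria do not depend on $A$. The marginal utility of player $i$ is $-F_i(x)$, where
$$F_i(x)=g_i((Wx)_i)+h_i(x_i).$$
In particular, $0$ is an NE. We write $J=DF(0)$ for the Jacobian there. Translating the efforts, which is a game equivalence in the sense of [7], makes them nonnegative.

Our proofs that an NE or a CE is unique use the following lemma. Proofs not given in the main text are in the Appendix.

**Lemma 2.1.** *In any game on $W$, let $x^*$ be an NE with gains $k^*$, let $x$ be drawn from a CE, and put $y=x-x^*$. Define*
$$g_i(t)=f_i'(k_i^*)-f_i'(k_i^*+t),\qquad h_i(t)=c_i'(x_i^*+t)-c_i'(x_i^*).$$
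*If $\psi$ is bounded and measurable on $X_i-x_i^*$, with $\psi(0)=0$ and $t\psi(t)\ge0$, then*
$$\mathbb E\big[\psi(y_i)\big(g_i((Wy)_i)+h_i(y_i)\big)\big]\le0 .$$

Here $g_i$ is nondecreasing, $h_i$ is strictly increasing, and both are continuous and vanish at $0$.

## 3 Correlated Equilibria of Public Goods Games

### 3.1 The Nash Benchmark

A matrix is a *$P_0$-matrix* if all its principal minors are nonnegative. By [8], $W$ is a $P_0$-matrix if and only if every $y\ne0$ has a coordinate with $y_i\ne0$ and $y_i(Wy)_i\ge0$. Positive semidefinite matrices are examples. The next statement adapts [15, 17] to our setting.

**Proposition 3.1.** *Every game on $W$ has a unique NE if and only if $W$ is a $P_0$-matrix.*

This condition does not control correlated equilibria.

**Example 1.** Three players share a pure public good, so every $w_{ij}=1$ and the NE is unique. Let $X_1=X_2=[0,2]$, $X_3=[0,3]$, and
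$$f_1'(k)=f_2'(k)=8-k,\qquad c_1'(x)=c_2'(x)=\tfrac72+\tfrac x8,$$
$$f_3'(k)=8^{4-k},\qquad c_3'(x)=1+\tfrac x{12}.$$
Consider the following lottery.

| Profile | $(2,2,0)$ | $(0,2,3)$ | $(2,0,3)$ | $(0,0,3)$ |
|---|---|---|---|---|
| Probability | $9/16$ | $3/16$ | $3/16$ | $1/16$ |
| Total effort | $4$ | $5$ | $5$ | $3$ |

Players 1 and 2 have expected marginal benefit $7/2$ when told $0$, and $15/4$ when told $2$. Player 3 has expected marginal benefit $1$ when told $0$, and $(6\cdot\frac18+8)/7=5/4$ when told $3$. Each value equals the marginal cost of the recommended effort. By concavity, the lottery is a CE.

### 3.2 Uniqueness of Correlated Equilibrium

**Theorem 3.2.** *Every game on $W$ has a unique CE if and only if each component $C$ satisfies at least one of the following conditions:*

1. *$\rho(B_C)\le1$;*
2. *$C$ is an antagonistic pair.*

*Proof of sufficiency.* Use the notation of Lemma 2.1. We show that $y=0$ almost surely, one component at a time. Order the components so that every arc leaving $C$ ends in a component already treated. Then $(Wy)_i=\sum_{j\in C}w_{ij}y_j$ almost surely for $i\in C$.

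*Case 1: $\rho(B_C)\le1$.* By the Perron–Frobenius theorem, there is $r>0$ with $B_Cr\le r$. Let $M=\max_{i\in C}\operatorname{ess\,sup}|y_i|/r_i$, and suppose $M>0$. Choose $i\in C$ and a sign $\sigma$ such that the event $E_\varepsilon=\{\sigma y_i>Mr_i-\varepsilon\}$ has positive probability for every $\varepsilon>0$. If $\varepsilon<Mr_i/2$, then almost surely on $E_\varepsilon$,
$$\sigma(Wy)_i\ge Mr_i-\varepsilon-M(B_Cr)_i\ge-\varepsilon,\qquad \sigma h_i(y_i)\ge\sigma h_i(\sigma Mr_i/2)>0 .$$
Since $g_i$ is nondecreasing and continuous, $\sigma\big(g_i((Wy)_i)+h_i(y_i)\big)>0$ on $E_\varepsilon$ for small $\varepsilon$. This contradicts Lemma 2.1 with $\psi(y_i)=\sigma\mathbf 1_{E_\varepsilon}$.

*Case 2: $C=\{1,2\}$ with $w_{12}>0>w_{21}$.* We test each player with the other's marginal benefit:
$$\psi_1(t)=-g_2(w_{21}t),\qquad \psi_2(t)=g_1(w_{12}t).$$
These are well defined because the arguments are changes in gain caused by unilateral deviations from $x^*$. Both have the signs required in Lemma 2.1. Monotonicity of $g_1$ and $g_2$ gives
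$$\psi_1(y_1)\,g_1(y_1+w_{12}y_2)\ge\psi_1(y_1)\psi_2(y_2),$$
$$\psi_2(y_2)\,g_2(y_2+w_{21}y_1)\ge-\psi_1(y_1)\psi_2(y_2).$$
Adding the two inequalities from Lemma 2.1 therefore yields
$$\mathbb E[\psi_1(y_1)h_1(y_1)+\psi_2(y_2)h_2(y_2)]\le0 .$$
Hence $\psi_1(y_1)=\psi_2(y_2)=0$ almost surely. In particular $g_1(w_{12}y_2)=0$, so $y_1g_1(y_1+w_{12}y_2)\ge0$. Lemma 2.1 with $\psi(t)=t$ now gives $\mathbb E[y_1h_1(y_1)]\le0$, so $y_1=0$. The same argument gives $y_2=0$. ∎

For necessity, we first replace the equations of a CE by strict inequalities.

**Definition 3.1 (Seed).** Let $\nu$ be a nonzero, nonnegative, finitely supported measure on $\mathbb R^n\setminus\{0\}$. A pair $(i,a)$ with $a\ne0$ is *used* if $x_i=a$ for some $x$ in the support. We call $\nu$ a *seed* for $(g,h)$ if
$$\sum_{x:\,x_i=a}\nu(x)\,x_iF_i(x)<0\qquad\text{for every used pair }(i,a). \tag{2}$$

Thus a player who is told to move away from $0$ would like to move even further. We can cancel this incentive by sometimes asking her to move alone. For each used pair, set
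$$s_{i,a}=-\frac{\sum_{x:\,x_i=a}\nu(x)F_i(x)}{g_i(a)+h_i(a)}>0,\qquad\text{and let}\qquad \bar\nu=\nu+\sum_{(i,a)}s_{i,a}\,\delta_{ae_i}. \tag{3}$$

**Lemma 3.3.** *Let $\nu$ be a seed for $(g,h)$, and suppose $J$ is invertible. For all small $t>0$, the centered game has a finitely supported CE $\mu_t$ that is not a point mass. Moreover,*
$$\mathbb E_{\mu_t}[x]=t\sum_x\bar\nu(x)\big(x-J^{-1}F(x)\big)+o(t). \tag{4}$$

We build seeds from walks in the network.

**Definition 3.2 (Weight and charge).** A walk $p=(i_0,\dots,i_\ell)$ has length $|p|=\ell$ and *weight* $\omega(p)=\prod_{s=1}^{\ell}(-w_{i_{s-1}i_s})$. It is *positive* or *negative* according to the sign of its weight. If it starts at $i_0=o$, its *charge* is
$$\chi(p)=\sum_{1\le s\le\ell:\ i_s=o}\operatorname{sgn}\omega(i_0,\dots,i_s).$$
A component is a *negative cycle* if its arcs form one directed cycle and that cycle is negative.

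**Lemma 3.4.** *Let $C$ be a component that is not a negative cycle, and let $0<\theta<\rho(B_C)$. There are a player $o\in C$, an integer $N\ge1$ and a set $\mathcal P$ of closed walks at $o$ such that:*

1. *every $P\in\mathcal P$ is positive, has length $N$, and has charge at least $1$;*
2. *$\sum_{P\in\mathcal P}\omega(P)\ge\theta^N$.*

*Proof.* We first find a player $o$ and a positive closed walk $P_0$ that meets $o$ only at its two ends. Such a walk has charge $1$. If $C$ contains a positive cycle, we take that cycle.

Otherwise, let $Z_0$ be a shortest cycle in $C$. There are no other arcs among its vertices, because such an arc would give a shorter cycle. Since $C$ is not a negative cycle, there is an arc $v\to o$ with $v$ on $Z_0$ and $o\in C$ outside $Z_0$. Let $P_0$ follow a shortest path from $o$ to $v$, go once around $Z_0$, and return along $v\to o$. Its weight is the product of the weights of two negative cycles, so it is positive.

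The closed walks of length $\ell$ at $o$ have total absolute weight $(B_C^\ell)_{oo}$. By the Perron–Frobenius theorem,
$$\limsup_{\ell\to\infty}\ (B_C^\ell)_{oo}/\rho(B_C)^\ell>0. \tag{5}$$
If all closed walks at $o$ are positive, those of a suitable large length form the required set.

Otherwise, fix a negative closed walk $Q$ at $o$. For closed walks $Y,Z$ at $o$, concatenation satisfies
$$\chi(YZ)=\chi(Y)+\operatorname{sgn}\omega(Y)\,\chi(Z).$$
Given a closed walk $Z$ of length $\ell$ at $o$, choose $\alpha\in\{0,1\}$ with $(-1)^\alpha\chi(Z)\ge0$. Then choose $\alpha'\in\{0,1\}$ so that $Q^\alpha ZQ^{\alpha'}$ is positive. The walk
$$\widehat Z=Q^\alpha\, Z\,Q^{\alpha'}\,P_0^{\,2|Q|+1}$$
is positive and has charge at least $-2|Q|+(2|Q|+1)=1$.

One of the four values of $(\alpha,\alpha')$ accounts for at least a quarter of $(B_C^\ell)_{oo}$. The corresponding walks $\widehat Z$ are distinct and have a common length $N=\ell+O(1)$. Their total weight is at least $(B_C^\ell)_{oo}$ times a positive constant independent of $\ell$. By (5), it exceeds $\theta^N$ for a suitable $\ell$. ∎

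**Theorem 3.5.** *Suppose that a component $C$ and a number $\kappa$ satisfy the following conditions:*

1. *$C$ is not a negative cycle;*
2. *$0<\kappa<\rho(B_C)-1$;*
3. *$W+\kappa I$ is invertible.*

*Then there are $o\in C$ and $T>0$ such that the functions*
$$h_i(x)=\kappa x\ \ (i\in[n]),\qquad g_i(k)=k\ \ (i\ne o),\qquad g_o(k)=k-T\min\{k,0\}^2$$
*admit a seed. Their centered game has a finitely supported CE that is not a point mass.*

*Proof.* Apply Lemma 3.4 with some $\theta\in(1+\kappa,\rho(B_C))$, and then increase $\theta$ until $\sum_{P\in\mathcal P}\omega(P)=\theta^N$. Put $T=\Lambda^N$, where $\Lambda>1$ will be large.

*Step 1: Efforts.* A *prefix* is an initial segment of a walk in $\mathcal P$, and it is *proper* if its length is less than $N$. The *root* is the prefix of length $0$. For a prefix $p$, let $i(p)$ be its last vertex, and define
$$a(p)=\sum_{q:\ pq\in\mathcal P}\omega(q)\,\theta^{-|q|}.$$
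Each walk $pq$ in this sum is positive, so $a(p)$ is nonzero and has the sign of $\omega(p)$. The root and all full walks $P\in\mathcal P$ end at $o$ and have $a=1$.

For a proper prefix $p$, write $pj$ for its extension by the vertex $j$. Then
$$\theta\, a(p)=-\sum_j w_{i(p)j}\,a(pj), \tag{6}$$
where $j$ ranges over the vertices for which $pj$ is a prefix. With the same range of $j$, define the profile
$$x^p=a(p)\,e_{i(p)}+\sum_j a(pj)\,e_j .$$
Call $i(p)$ its *leader* and the players $j$ its *followers*. These players are distinct. By (6), the leader's gain is $-(\theta-1)a(p)$.

*Step 2: Masses.* Set $b(p)=|p|-N\chi(p)$, and let
$$\nu=\sum_{p\text{ proper}}\Lambda^{b(p)}\delta_{x^p}.$$
Also set $\beta(p)=b(p)+N\cdot\mathbf 1\{i(p)=o,\ a(p)>0\}$.

*Step 3: The seed inequalities.* Each sum in (2) consists of leader terms and follower terms. The constants $m_0,m_1>0$ below do not depend on $\Lambda$.

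The leader of $x^p$ contributes
$$-\Lambda^{b(p)}\Big[(\theta-1-\kappa)a(p)^2+\mathbf 1\{i(p)=o,\ a(p)>0\}\,\Lambda^N(\theta-1)^2a(p)^3\Big]\le-m_0\Lambda^{\beta(p)}$$
to the sum for the pair $(i(p),a(p))$.

Now let $j$ be a follower in $x^p$, and put $q=pj$. She contributes $\Lambda^{b(p)}a(q)F_j(x^p)$ to the sum for $(j,a(q))$. The part containing $T$ can be positive only if $j=o$ and $a(q)<0$. Her contribution is therefore at most
$$m_1\Lambda^{\,b(p)+N\cdot\mathbf 1\{j=o,\ a(q)<0\}}=m_1\Lambda^{\beta(q)-1}.$$
The equality holds because $b(q)=b(p)+1-N\operatorname{sgn}a(q)\cdot\mathbf 1\{j=o\}$.

If $q$ is proper, the same sum contains the leader term of $x^q$, which is at most $-m_0\Lambda^{\beta(q)}$. If $q\in\mathcal P$, then $(j,a(q))=(o,1)$, and $\chi(q)\ge1$ gives $\beta(q)\le N$. In this case the same sum contains the leader term of the root, which is at most $-m_0\Lambda^N$.

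So every leader term is negative, and every follower term is bounded above by $O(1/\Lambda)$ times the size of a leader term in the same sum. The number of terms does not depend on $\Lambda$. Hence $\nu$ is a seed for large $\Lambda$. Finally, $J=W+\kappa I$, so Lemma 3.3 applies. ∎

**Lemma 3.6.** *Suppose the arcs of a component $C$ form one cycle of length $m\ge3$, and $\rho(B_C)>1$. There are $\Lambda,\kappa>0$ such that the functions $g_i(k)=\tanh(\Lambda k)$ and $h_i(x)=\kappa x$ admit a seed and $J$ is invertible.*

*Proof.* Label the cycle $1\to2\to\dots\to m\to1$, with indices modulo $m$, and write $\rho=\rho(B_C)$. Choose $r>0$ with $|w_{i,i+1}|\,r_{i+1}=\rho r_i$.

Deleting the arc that leaves $d\in C$ turns the cycle into a path. So there is a profile $x^d$ supported on $C$ with $|x_i^d|=r_i$ for all $i\in C$, and with $w_{i,i+1}x^d_{i+1}=-\rho x^d_i$ for all $i\in C\setminus\{d\}$. Let $\nu=\sum_d(\delta_{x^d}+\delta_{-x^d})$.

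Fix $i\in C$ and $a=\pm r_i$. For each $d$, exactly one of $\pm x^d$ has $i$th coordinate $a$. If $d\ne i$, the gain of $i$ in that profile is $-(\rho-1)a$. The sum in (2) is thus at most
$$r_i\big[-(m-1)\tanh(\Lambda(\rho-1)r_i)+1+m\kappa r_i\big].$$
Since $m\ge3$, this is negative for large $\Lambda$ and small $\kappa$. The matrix $J=\Lambda W+\kappa I$ is invertible for all but finitely many $\kappa$. ∎

*Proof of necessity in Theorem 3.2.* Suppose $\rho(B_C)>1$ and $C$ is not an antagonistic pair. If $C$ is not a negative cycle, apply Theorem 3.5, whose third condition excludes only finitely many $\kappa$. If $C$ is a negative cycle, its length is at least three, because a negative cycle of length two is an antagonistic pair. Then apply Lemmas 3.6 and 3.3. In both cases we obtain a CE other than the point mass at the NE $0$. ∎

*Remark 3.1.* The condition $\rho(B_C)\le1$ says that some rescaling $W\mapsto DWD^{-1}$, which is the game equivalence of [7], makes the block of $C$ weakly diagonally dominant. It can be tested by the linear program $B_Cr\le r$, $r\ge\mathbf 1$.

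*Remark 3.2.* Let $W$ be symmetric and positive definite, with $\rho(B)>1$. The games in Theorem 3.5 have $f_i''\le-1$ and $c_i''=\kappa$. When $2\kappa\|B\|<\lambda_{\min}(W)$, they satisfy the hypotheses of the uniqueness theorem of [7] for nearly positive definite networks. That theorem therefore does not extend from NE to CE.

### 3.3 Uniqueness of Coarse Correlated Equilibrium

For coarse correlation, the answer is the class of triangular networks considered in the case study of [7].

**Theorem 3.7.** *Every game on $W$ has a unique coarse CE if and only if the network has no directed cycle, that is, $W$ is triangular after relabeling the players.*

*Proof Sketch.* On an acyclic network, the efforts are determined one at a time. On a cycle, we give one player a quartic loss and mix two kinds of profiles. Frequent small profiles reward the other players for obeying, and rare large profiles reward her. See Appendix A.4.

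Applying the three characterizations to a graph gives the following.

**Corollary 3.8.** *Let $G$ be the adjacency matrix of an undirected graph with at least one edge, and let $W=I+\delta G$ with $\delta>0$.*

1. *Every game on $W$ has a unique NE if and only if $\delta\le1/|\lambda_{\min}(G)|$.*
2. *Every game on $W$ has a unique CE if and only if $\delta\le1/\lambda_{\max}(G)$.*
3. *For every $\delta$, some game on $W$ has more than one coarse CE.*

On a connected graph, the first two thresholds agree exactly when the graph is bipartite. On the complete graph they are $1$ and $1/(n-1)$.

## 4 Case Study

### 4.1 Recommendations and Welfare

Cheng, Deng and Ma ask when a redistribution of money benefits every player. We ask the same of recommendations.

**Theorem 4.1.** *Suppose $W$ is an entrywise nonnegative $P_0$-matrix whose digraph is strongly connected. The following are equivalent:*

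1. *$\rho(W-I)>1$;*
2. *some game on $W$ has a CE in which every player's expected effort and expected utility are strictly higher than in the unique NE.*

*Proof Sketch.* We enlarge a seed so that each player is occasionally asked for a small extra effort to cover a neighbor's shortfall. We then make her utility nearly flat over that small range, so that she accepts the request even when a shortfall is very unlikely. These extra efforts dominate (4). See Appendix A.5.

The theorem covers the pure public good with any $n\ge3$ players. It asserts a strict improvement and does not bound its size.

*Remark 4.1.* When $W\ge0$, a budget-balanced redistribution cannot give a Pareto improvement. Suppose $t_i$ is added to the gain of player $i$, where $\sum_it_i=0$, and put $d_i=t_i+\sum_{j\ne i}w_{ij}x_j$. Her utility in an NE is a strictly increasing function of $d_i$, and her effort is a nonincreasing function of $d_i$. A Pareto improvement would thus raise $\sum_id_i$ without raising any effort, which is impossible.

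### 4.2 Games with Bounded Curvature

The uniqueness conditions of [7] compare the curvatures of costs and benefits. To make the same comparison for CE, let $\kappa^*(W)$ be the infimum of those $\kappa>0$ for which every game on $W$ with $-1\le f_i''\le0$ and $c_i''\ge\kappa$ has a unique CE.

**Theorem 4.2.** *If $W$ is symmetric, with extreme eigenvalues $\lambda_{\min}$ and $\lambda_{\max}$, then*
$$\max\Big\{-\lambda_{\min},\ \frac{\lambda_{\max}-5}{12}\Big\}\ \le\ \kappa^*(W)\ \le\ \inf_{t>0}\frac{\|W-tI\|^2}{4t}.$$
*In particular:*

1. *$(\|W\|-5)/12\le\kappa^*(W)\le\|W\|$;*
2. *if $\lambda_{\max}\le-3\lambda_{\min}$, then $\kappa^*(W)=-\lambda_{\min}$;*
3. *for a pure public good with $n$ players, $(n-5)/12\le\kappa^*(W)\le n/8$.*

*Proof Sketch and Remark.* The upper bound follows from Lemma 2.1 by completing a square, as in the sector arguments of control theory. For the lower bound, we divide the players into two teams and construct a seed in which each team responds to the other. See Appendix A.6. The third statement shows that, in a large community, extra correlated equilibria can persist even when costs are far more curved than benefits.

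## 5 Conclusion

For public goods games with concave benefits and strictly convex costs, we have determined which networks guarantee a unique CE and which guarantee a unique coarse CE. Apart from antagonistic pairs, the guarantee for CE ends exactly where diagonal dominance up to rescaling ends. On nonnegative, strongly connected networks that lie beyond this point but still guarantee a unique NE, recommendations can benefit everyone for suitable preferences.

Our general constructions adapt the preferences to the network and put most of the probability near the NE. It remains open how large the welfare gain can be for given preferences. The asymptotic constant between $1/12$ and $1/8$ for the pure public good is also open.

## A Omitted Proofs

### A.1 Proof of Lemma 2.1

First suppose that $\psi$ vanishes on a neighborhood of $0$. For all small $s>0$, the effort $x_i-s\psi(y_i)$ lies between $x_i^*$ and $x_i$, so it defines a feasible deviation. Dividing the CE inequality by $s$ and letting $s\to0$ gives
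$$\mathbb E[\psi(y_i)\,\partial_iu_i(x)]\ge0 .$$
Since $x^*$ is an NE, $\psi(y_i)\,\partial_iu_i(x^*)\le0$ for every feasible $y_i$. The claim follows from the identity
$$\partial_iu_i(x^*)-\partial_iu_i(x)=g_i((Wy)_i)+h_i(y_i).$$
For general $\psi$, apply this to $\psi(t)\mathbf 1\{|t|\ge\varepsilon\}$ and use bounded convergence. ∎

### A.2 Proof of Proposition 3.1

Suppose $x^*$ and $x^*+y$ are distinct NEs. Apply Lemma 2.1 to the point mass at $x^*+y$, with $\psi(t)=t$. Whenever $y_i\ne0$, we get $y_ig_i((Wy)_i)<0$, and hence $y_i(Wy)_i<0$. So $W$ is not a $P_0$-matrix.

Conversely, suppose $y\ne0$ satisfies $y_i(Wy)_i<0$ whenever $y_i\ne0$. For those players, take $g_i(k)=k$ and $h_i(x)=-x\,(Wy)_i/y_i$. For the others, take $g_i=0$ and $h_i(x)=x$. Then $F(0)=F(y)=0$, so both $0$ and $y$ are NEs of the centered game. ∎

### A.3 Proof of Lemma 3.3

For $z$ near $0$, let $x[z]$ be obtained from $x$ by replacing each zero coordinate $x_j$ with $z_j$. We keep $z$ so small that $z_i\ne a$ for every used pair $(i,a)$. Define
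$$s_{i,a}(z)=-\frac{\sum_{x:\,x_i=a}\nu(x)F_i(x[z])}{F_i((ae_i)[z])},\qquad \bar\nu_z=\sum_x\nu(x)\,\delta_{x[z]}+\sum_{(i,a)}s_{i,a}(z)\,\delta_{(ae_i)[z]}.$$
Near $0$, the functions $s_{i,a}(z)$ are positive and $C^1$, and $\bar\nu_0=\bar\nu$. By construction,
$$\int F_i\cdot\mathbf 1\{x_i=a\}\,d\bar\nu_z=0\qquad\text{for every used pair }(i,a). \tag{7}$$

Put $H(z)=\int F\,d\bar\nu_z$. Since $J$ is invertible, the implicit function theorem gives a solution of $F(z)+tH(z)=0$ of the form
$$z(t)=-tJ^{-1}H(0)+o(t).$$
For small $t>0$, let $\mu_t$ be the normalization of $\delta_{z(t)}+t\,\bar\nu_{z(t)}$. It is not a point mass, and $\mathbb E_{\mu_t}F=0$.

By (7), $\mathbb E_{\mu_t}[F_i\mid x_i=a]=0$ for every used pair. The only other recommendation to player $i$ is $z_i(t)$, so the conditional expectation vanishes there too. Her conditional expected utility is concave in her own effort, so every recommendation is optimal. Thus $\mu_t$ is a CE.

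The total mass before normalization is $1+O(t)$. The mean of $\mu_t$ is therefore $z(t)+t\int x\,d\bar\nu+o(t)$, which is (4). ∎

### A.4 Proof of Theorem 3.7

Suppose the network is acyclic, and fix an NE $x^*$ and a coarse CE. Assume inductively that $x_j=x_j^*$ almost surely for every arc $i\to j$. The constant deviation $x_i^*$ gives $\mathbb E\,u_i(x_i,x^*_{-i})\ge u_i(x^*)$. Since $x_i^*$ is the unique maximizer of $u_i(\cdot,x_{-i}^*)$, we get $x_i=x_i^*$ almost surely.

Conversely, let $1\to2\to\dots\to m\to1$ be a shortest cycle, with $m\ge2$ and indices modulo $m$. There are no other arcs among its vertices. Take the centered game with $h_i(x)=x$ for all $i$, with $g_i(k)=k$ for $i\ne1$, and with $g_1(k)=k+4k^3$.

Suppose a distribution is symmetric under $x\mapsto-x$. By (1), the expected utility of a constant deviation is an even concave function of that deviation, so $0$ is optimal. It therefore suffices to make $\mathbb E\Delta_i\ge0$ for all $i$, where
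$$\Delta_i(x)=u_i(x)-u_i(0,x_{-i}).$$
This function is even and vanishes when $x_i=0$. If $d=\sum_{j\ne i}w_{ij}x_j$ and $x_i=-d/2$, then
$$\Delta_i(x)=\tfrac14d^2+\mathbf 1\{i=1\}\,\tfrac{15}{16}d^4 .$$

Define $x'$, supported on the cycle, by $x'_1=1$ and $x'_i=-w_{i,i+1}x'_{i+1}/2$ for $i=m,m-1,\dots,2$. Then $\Delta_i(x')>0$ for $2\le i\le m$. Next let $x''=s(e_2-\frac12w_{12}e_1)$. Then $\Delta_1(x'')\ge\frac{15}{16}w_{12}^4s^4$, while $\Delta_2(x'')=O(s^2)$ and all other $\Delta_i(x'')$ vanish.

Give mass $1$ to each of $\pm x'$ and mass $s^{-3}$ to each of $\pm x''$, and normalize. For large $s$, we have $\mathbb E\Delta_i>0$ on the cycle and $\mathbb E\Delta_i=0$ elsewhere. This is a coarse CE different from the point mass at $0$. ∎

### A.5 Proof of Theorem 4.1

If $\rho(W-I)\le1$, the CE is unique by Theorem 3.2, so the second statement fails.

Now suppose $\rho=\rho(W-I)>1$. A nonnegative network has no antagonistic pair. So Theorem 3.5 or Lemma 3.6 gives a seed $\nu$ for some $(g,h)$, with every $g_i$ strictly increasing and $J$ invertible.

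*Step 1: Every player can be given a negative effort.* Suppose $(j,a)$ is used and $i\to j$ is an arc. Consider the profile
$$x=ae_j-\zeta\operatorname{sgn}(a)\,e_i .$$
As $\zeta\downarrow0$, the value $F_i(x)$ tends to $g_i(w_{ij}a)$, which has the sign of $a$. So $x_iF_i(x)<0$ for all small $\zeta>0$. Since the inequalities (2) are strict, adding a small mass at $x$ gives another seed. In it, player $i$ uses an effort of sign opposite to $a$.

The digraph has an odd cycle. Otherwise, being strongly connected, it would be bipartite. Reversing the signs of a Perron vector on one side would then give $y\ne0$ with $Wy=(1-\rho)y$, contrary to the $P_0$ property. Hence there are walks of both parities from any player to any other. By repeating the extension above, we may assume that every player $j$ uses some effort $a_j<0$.

*Step 2: Small positive efforts.* Choose $\tau>0$ below every positive effort and every positive gain that occurs on the support of $\nu$. For each $i$, choose an arc $i\to j$ and put $x^i=\zeta e_i+a_je_j$. Take $\zeta>0$ so small that:

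- $w_{li}\zeta<\tau$ for all $l,i$, and in particular $\zeta<\tau$;
- $F_i(x^i)<0$, and both $i$ and $j$ have negative gain at $x^i$.

Fix $\varepsilon>0$ such that $\nu'=\nu+\varepsilon\sum_i\delta_{x^i}$ is a seed.

*Step 3: Flattening.* For $0<\eta<1$, choose a $C^1$ function $\pi_\eta:\mathbb R\to\mathbb R$ with positive derivative that is the identity outside $(0,\tau)$ and satisfies
$$\pi_\eta(w_{li}\zeta)=\eta\,w_{li}\zeta\qquad\text{for all }l,i .$$
This is possible because only finitely many values are prescribed in $(0,\tau)$, and they are increasing and lie in $(0,\tau)$. Replace $g_i,h_i$ by $g_i\circ\pi_\eta$ and $h_i\circ\pi_\eta$, and call the resulting map $F^\eta$. Since $\pi_\eta'(0)=1$, the matrix $J$ is unchanged.

For a used pair $(i,a)$ with $a\ne\zeta$, neither the sum in (2) nor the mass $s_{i,a}$ changes. The pair $(i,\zeta)$ occurs only in $x^i$, and $F_i^\eta(x^i)\le F_i(x^i)<0$. So $\nu'$ is still a seed. As $\eta\to0$,
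$$s_{i,\zeta}=\frac{\varepsilon\,|F^\eta_i(x^i)|}{g_i(\eta\zeta)+h_i(\eta\zeta)}=\Theta(1/\eta),\qquad F^\eta(\zeta e_i)=F(\eta\zeta e_i)=O(\eta).$$
Also, $F^\eta$ stays bounded at each fixed profile, because $|\pi_\eta(t)-t|\le\tau$. The vector multiplying $t$ in (4) is therefore
$$\zeta\sum_is_{i,\zeta}\,e_i+O(1).$$
For small $\eta$, all its coordinates are positive. Fix such an $\eta$, and then fix $t$ so small that $\mathbb E_{\mu_t}x_i>0$ for all $i$.

By Proposition 3.1, the unique NE is $0$, where all efforts and utilities are zero. Every player has an outgoing arc, so $\sum_{j\ne i}w_{ij}\,\mathbb E_{\mu_t}x_j>0$. The measure $\mu_t$ does not depend on $A$. By (1), taking $A$ large makes $\mathbb E_{\mu_t}u_i>0$ for every $i$. ∎

### A.6 Proof of Theorem 4.2

*Upper bound.* Use the notation of Lemma 2.1, and write $v=Wy$. The curvature bounds imply that $g_i(v_i)$ lies between $0$ and $v_i$, and that $y_ih_i(y_i)\ge\kappa y_i^2$. For every $t>0$,
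$$y_ig_i(v_i)\ge\min\{0,y_iv_i\}\ge-\frac{(v_i-ty_i)^2}{4t}.$$
Apply Lemma 2.1 with $\psi$ the identity, and sum over $i$. This gives
$$\kappa\,\mathbb E\|y\|^2\le\frac{\|W-tI\|^2}{4t}\,\mathbb E\|y\|^2 .$$
So $y=0$ almost surely whenever $\kappa>\|W-tI\|^2/(4t)$.

*First lower bound.* We may assume $\lambda_{\min}<0$. Take $g_i(k)=k$ and $h_i(x)=-\lambda_{\min}x$. An eigenvector for $\lambda_{\min}$ is then a second NE of the centered game. Hence $\kappa^*(W)\ge-\lambda_{\min}$.

*Second lower bound.* Let $0<\kappa<(\lambda_{\max}-5)/12$. Write a unit eigenvector for $\lambda_{\max}$ as $(\epsilon_iq_i)_{i\in[n]}$, where $q_i\ge0$ and $\epsilon_i=\pm1$. Assign each player to a team $\xi_i\in\{\pm1\}$, and put $\sigma_i=\xi_i\epsilon_i$. Define a symmetric matrix $S$ with zero diagonal by
$$S_{ij}=\begin{cases}-w_{ij}\sigma_i\sigma_j&\text{if }\xi_i\ne\xi_j,\\[2pt] -\tfrac12w_{ij}\sigma_i\sigma_j&\text{if }\xi_i=\xi_j\text{ and }i\ne j.\end{cases}$$
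If the teams are independent and uniform, then $\mathbb ES_{ij}=\frac14w_{ij}\epsilon_i\epsilon_j$ for $i\ne j$. So we can fix teams with $q^\top Sq\ge(\lambda_{\max}-1)/4$.

Let $r$ maximize $r^\top Sr$ over nonnegative unit vectors, and let $\gamma$ be the maximum. Then $(Sr)_i=\gamma r_i$ whenever $r_i>0$. Also,
$$\frac{\gamma-1}{3}\ge\frac{\lambda_{\max}-5}{12}>\kappa .$$

Draw a profile as follows. A fair coin selects a team, and all its members are active. Each member of the other team is active independently with probability $1/2$. An active player has $x_i=\sigma_ir_i$, and an inactive player has $x_i=0$. Let $\nu$ be the law of this profile, restricted to $x\ne0$.

For $\varepsilon>0$, choose a $C^1$ function $\varphi$ that vanishes on $(-\infty,0]$ and satisfies $0\le\varphi'\le1$ and $\varphi(t)\ge t-\varepsilon$. Put $g_i(k)=-\sigma_i\varphi(-\sigma_ik)$ and $h_i(x)=\kappa x$. The centered game obeys the curvature bounds, and $J=\kappa I$.

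Fix $i$ with $r_i>0$, and condition on her being active. With probability $1/3$, the coin selected the other team. In that case the conditional mean of $-\sigma_i(Wx)_i$ is $(Sr)_i-r_i=(\gamma-1)r_i$. Using $\varphi\ge0$ in the remaining case, we get
$$\mathbb E[\sigma_iF_i\mid i\text{ is active}]\le\kappa r_i-\tfrac13\big((\gamma-1)r_i-\varepsilon\big).$$
This is negative for small $\varepsilon$. So $\nu$ is a seed, and Lemma 3.3 gives a second CE.

*The three special cases.* In the upper bound, take $t=\|W\|$, $t=-\lambda_{\min}$ and $t=n/2$, respectively. In the second case $t>0$, because $\lambda_{\max}\ge w_{11}=1$, and the hypothesis gives $\|W-tI\|=2t$. The lower bound in the first case uses $\|W\|=\max\{\lambda_{\max},-\lambda_{\min}\}$. ∎
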